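# A Short Proof of the Nearly Non-Expansive Bound for Mahalanobis Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mahalanobis hard thresholding operator $\mathcal H_{A,k}$ maps a vector to a nearest $k$-sparse vector in the seminorm of a positive semi-definite matrix $A$. Yuan and Li (2020) proved that it barely increases the distance to a $\bar k$-sparse vector $\bar w$ when $k$ is much larger than $\bar k$. We give a short, self-contained proof of their theorem, which compares the minimizer with one random $k$-sparse vector and completes a square. The proof yields the stronger bound

$$\|\mathcal H_{A,k}(w)-\bar w\|_A\le\left(1+\sqrt{\frac{\kappa\bar k}{k-\bar k+\kappa\bar k}}\right)\|w-\bar w\|_A\qquad\text{for all }k>\bar k,$$

where $\kappa$ is the $(2k)$-sparse condition number of $A$. In particular, the factor $\kappa$ in the original theorem can be replaced by $\sqrt\kappa$. An example shows that the square-root term is optimal up to a factor $1-\kappa^{-1/2}$.

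**Keywords:** hard thresholding, Mahalanobis distance, random sparsification, restricted condition number.

## 1. Introduction

Let $A\in\mathbb R^{p\times p}$ be positive semi-definite, and write $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=\langle x,x\rangle_A$. The Mahalanobis hard thresholding (MHT) of $w\in\mathbb R^p$ at sparsity level $k\le p$ is

$$\mathcal H_{A,k}(w)\in\arg\min_{\|\theta\|_0\le k}\frac12\|\theta-w\|_A^2,\tag{1}$$

with ties broken arbitrarily. Let $\lambda_{\max}(A,s)$ and $\lambda_{\min}(A,s)$ be the maximum and minimum of $x^\top Ax$ over $s$-sparse vectors with Euclidean norm $\|x\|=1$. Put

$$\kappa=\kappa(A,2k)=\frac{\lambda_{\max}(A,2k)}{\lambda_{\min}(A,2k)},$$

with $\kappa=\infty$ if the denominator vanishes. The main theorem of Yuan and Li (2020, Theorem 3) states that, for every $w$, every $\bar k$-sparse $\bar w$ and every $k>\bar k$,

$$\|\mathcal H_{A,k}(w)-\bar w\|_A^2\le\min\left\{4,\ 1+3\kappa\sqrt{\frac{3\bar k}{k-\bar k}}\right\}\|w-\bar w\|_A^2.\tag{2}$$

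Their proof first derives entrywise properties of the minimizer and then estimates the error from those properties. This paper answers the following question affirmatively:

*Can (2) be deduced directly from the definition (1), without learning anything about the entries of the minimizer?*

### 1.1. Motivation

Projection onto a closed convex set never increases the distance to a point of the set. The reason is that the segment joining that point to the projection is feasible, so every point of the segment competes with the projection. Bound (2) is a substitute for this fact under a sparsity constraint. Yuan and Li use it to analyze a preconditioned version of hard thresholding pursuit (HTP).

The segment from $\bar w$ to $\mathcal H_{A,k}(w)$ need not be feasible, but its points have at most $\bar k$ nonzero entries too many. Deleting $\bar k$ entries at random and rescaling restores feasibility, keeps the mean, and adds only a small variance. The convex argument then goes through with that variance as its only error term.

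### 1.2. Main results

Throughout, $1\le\bar k<k\le p$, and

$$\delta:=\frac{\kappa\bar k}{k-\bar k},\qquad \epsilon:=\sqrt{\frac{\delta}{1+\delta}}=\sqrt{\frac{\kappa\bar k}{k+(\kappa-1)\bar k}},\tag{3}$$

with $\epsilon=1$ when $\kappa=\infty$. Theorem 3 shows that the expansion ratio $\|\mathcal H_{A,k}(w)-\bar w\|_A/\|w-\bar w\|_A$ is at most $1+\epsilon$. This one inequality implies both branches of (2), with their constants and under the same hypotheses. The same proof covers approximate minimizers (Corollary 5). Proposition 7 shows that the ratio can reach $1+(1-\kappa^{-1/2})\epsilon$.

**Paper organization.** Section 2 discusses earlier proofs and the origin of our tools. The whole proof of (2) is in Sections 3.1 and 3.2, and it relies on no cited result. Section 3.3 treats inexact minimizers, Section 4 treats tightness, and Section 5 concludes. The appendix verifies the lower-bound example.

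## 2. Related Work

For $A=I$, the operator (1) is ordinary hard thresholding $\mathcal H_k$. Following work of Jain et al. (2014), dimension-free expansion bounds for $\mathcal H_k$ were proved by Li et al. (2016) and Shen and Li (2018), the latter with the exact constant. These arguments use the fact that every retained entry is at least as large in magnitude as every discarded one.

For general $A$, Yuan and Li (2020) replace that fact by two necessary conditions for optimality, quoted from Yuan et al. (2018). A minimizer $u$ with support $S$ satisfies

$$[A(u-w)]_S=0,\qquad \min_{i\in S}|u_i|\ge\frac{\|A(u-w)\|_\infty}{\lambda_{\max}(A,2k)}.\tag{4}$$

They then decompose the supports and bound the numerator and denominator of the relative expansion separately, in two cases, one of which needs an auxiliary scalar maximization. Small $k$ is handled by a separate argument. We know of no other published proof of (2).

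The shortest alternative that we can assemble from earlier work uses the relative concavity bound of Liu and Barber (2020, Lemma 1),

$$\langle\bar w-\mathcal H_k(v),\,v-\mathcal H_k(v)\rangle\le\tfrac12\sqrt{\bar k/k}\,\|\bar w-\mathcal H_k(v)\|^2 .$$

One first shows that $u$ is a fixed point of a hard-thresholded gradient step (cf. Beck and Eldar, 2013). Applying the displayed bound at that fixed point, as Liu and Barber do for objective values, gives the ratio $(1-\frac\kappa2\sqrt{\bar k/k})^{-1}$ for large $k$. Written out in full, this route needs the fixed-point property, the entrywise proof of the Euclidean bound, a conversion between norms, and a second argument for small $k$. Our proof needs no stationarity condition, no comparison of entries and no division of the range of $k$.

Our only tool, replacing a vector by a random sparse vector with the same mean, is classical. It goes back to Maurey's empirical method (Pisier, 1981), and Shalev-Shwartz et al. (2010) used it to trade accuracy for sparsity. The delete-and-rescale form is standard in gradient compression (Wangni et al., 2018). Its variance for a fixed number of retained entries is computed, for example, by Jhunjhunwala et al. (2021, Lemma 1). Our contribution is to apply it to the error $\mathcal H_{A,k}(w)-\bar w$ and use the outcome as a competitor in (1).

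Our bound lowers the sparsity needed for a given expansion ratio from order $\kappa^2\bar k$ to order $\kappa\bar k$. The same reduction is known for a different task, that of efficiently matching the best $\bar k$-sparse objective value (Liu and Barber, 2020; Axiotis and Sviridenko, 2022). Lin et al. (2026) prove a conditional lower bound for that task.

## 3. Expansion Analysis of MHT

### 3.1. A sparsification lemma

**Lemma 1** *Suppose $\kappa<\infty$. Let $u$ be $k$-sparse, let $\bar w$ be $\bar k$-sparse, and put $d=u-\bar w$. There is a random vector $z$ such that $\bar w+tz$ is $k$-sparse for every $t\in\mathbb R$, and*

$$\mathbb Ez=d,\qquad \mathbb E\|z\|_A^2\le(1+\delta)\|d\|_A^2 .$$

**Proof** Fix a set $S\supseteq\operatorname{supp}(u)$ of size $k$, and choose a uniformly random subset of $\bar k$ indices in $S$. Obtain $z$ from $d$ by setting the chosen entries to zero and multiplying the other entries in $S$ by $k/(k-\bar k)$.

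Outside $S$ we have $z_i=d_i=-\bar w_i$. So $z$ has at most $k-\bar k$ nonzero entries outside $\operatorname{supp}(\bar w)$, and $\bar w+tz$ is $k$-sparse.

Each $i\in S$ survives with probability $(k-\bar k)/k$, so $z_i$ has mean $d_i$ and variance $d_i^2\,\bar k/(k-\bar k)$. Thus $\mathbb Ez=d$. Since $z-d$ and $d$ are both $(2k)$-sparse,

$$\mathbb E\|z\|_A^2-\|d\|_A^2=\mathbb E\|z-d\|_A^2\le\lambda_{\max}(A,2k)\,\frac{\bar k}{k-\bar k}\,\|d\|^2\le\delta\|d\|_A^2.\qquad\blacksquare$$

**Remark 2** *The entries of $z$ are dependent. This does not matter, because the Euclidean quantity $\mathbb E\|z-d\|^2$ is the sum of their individual variances.*

### 3.2. The bound for exact MHT

**Theorem 3 (Expansion of exact MHT)** *Let $A$ be positive semi-definite, let $w\in\mathbb R^p$, and let $\bar w$ be $\bar k$-sparse. For every $k>\bar k$, every minimizer $u$ in (1) satisfies*

$$\|u-\bar w\|_A\le(1+\epsilon)\|w-\bar w\|_A.\tag{5}$$

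*Consequently,*

$$\|u-\bar w\|_A^2\le\min\left\{4,\ 1+3\sqrt{\frac{\kappa\bar k}{k-\bar k}}\right\}\|w-\bar w\|_A^2,\tag{6}$$

*and in particular (2) holds.*

**Proof** Put $d=u-\bar w$ and $e=w-\bar w$. We may assume $\|d\|_A\neq0$ and scale $u,w,\bar w$ by a common factor so that $\|d\|_A=1$. Let $a=\langle d,e\rangle_A$, and take $z$ from Lemma 1.

The vector $\bar w+tz$ is feasible in (1), so $\|d-e\|_A^2\le\mathbb E\|tz-e\|_A^2$. Expanding both sides gives

$$1-2a\le(1+\delta)t^2-2at\qquad\text{for all }t\in\mathbb R.\tag{7}$$

Take $t=a/(1+\delta)$ and add $a^2$ to both sides:

$$(1-a)^2\le\epsilon^2a^2.\tag{8}$$

(If $\kappa=\infty$, the lemma is not needed: the competitor $\bar w$ gives $1-2a\le0$, which is (8) with $\epsilon=1$.) By (8) and the Cauchy–Schwarz inequality,

$$\|d\|_A=1\le|a|+|1-a|\le(1+\epsilon)|a|\le(1+\epsilon)\|e\|_A .$$

This is (5). Since $\epsilon\le\min\{1,\sqrt\delta\}$, we have $(1+\epsilon)^2\le1+3\epsilon\le\min\{4,1+3\sqrt\delta\}$, which gives (6). Finally, (6) implies (2) because $\kappa\ge1$. ■

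**Remark 4** *Geometrically, $v=\bar w+ad$ is the $A$-orthogonal projection of $w$ onto the line through $\bar w$ and $u$. The feasible random vector $\bar w+az$ has mean $v$ and variance at most $\delta\|v-\bar w\|_A^2$. It cannot be closer to $w$ than $u$ is, so Pythagoras' theorem forces $\|u-v\|_A\le\sqrt\delta\,\|v-\bar w\|_A$. The choice $t=a/(1+\delta)$ in place of $t=a$ improves $\sqrt\delta$ to $\epsilon$, and this is what merges the two branches of (2).*

### 3.3. The bound for inexact MHT

The proof compares only objective values, so it tolerates optimization error.

**Corollary 5 (Expansion of inexact MHT)** *Let $\xi\ge0$, and let $u$ be a $k$-sparse vector with $\|u-w\|_A^2\le\|\mathcal H_{A,k}(w)-w\|_A^2+\xi^2$. Then, for every $\bar k$-sparse $\bar w$,*

$$\|u-\bar w\|_A\le(1+\epsilon)\|w-\bar w\|_A+\xi .$$

**Proof** Repeat the proof of Theorem 3, scaling $\xi$ along with the vectors. The right sides of (7) and (8) each gain the term $\xi^2$. Hence $|1-a|\le\epsilon|a|+\xi$, and so $1\le(1+\epsilon)\|e\|_A+\xi$. ■

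**Remark 6** *Yuan and Li (2020, Theorem 5) also bound the expansion at stationary outputs of HTP. That is a separate statement about a different notion of inexactness, and we do not reprove it here.*

## 4. Tightness

The short proof loses almost nothing when $\kappa$ is large.

**Proposition 7 (Lower bound)** *Let $1\le\bar k<k$, $p=k+\bar k$ and $1\le\kappa<\infty$. There exist a positive definite $A$ with $\kappa(A,2k)=\kappa$, a vector $w$, a $\bar k$-sparse $\bar w\ne w$, and a minimizer $u$ in (1) such that*

$$\|u-\bar w\|_A\ge\left(1+(1-\kappa^{-1/2})\,\epsilon\right)\|w-\bar w\|_A .$$

**Proof** We take $A^{-1}$ to be a rank-one perturbation of the identity. As in the Euclidean extremal example of Shen and Li (2018), the vectors $u$ and $\bar w$ are constant on disjoint supports. Appendix A gives the construction and its verification. ■

**Remark 8** *The conditions (4) alone cannot give the dependence $\sqrt\kappa$. Let $A=\operatorname{diag}(1,\dots,1,\kappa)$ in dimension $k+\bar k+1$. Split the first $k+\bar k$ indices into sets $S$ and $T$ of sizes $k$ and $\bar k$, with indicator vectors $\mathbf 1_S$ and $\mathbf 1_T$. Take*

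$$u=\mathbf 1_S,\qquad w=\mathbf 1_S+\kappa\mathbf 1_T,\qquad\bar w=\Big(\kappa+\sqrt{k/\bar k}\Big)\mathbf 1_T .$$

*Then $u$ satisfies (4), yet*

$$\frac{\|u-\bar w\|_A^2}{\|w-\bar w\|_A^2}=\frac{k+(\kappa\sqrt{\bar k}+\sqrt k)^2}{2k}\ge1+\kappa\sqrt{\bar k/k}.$$

## 5. Conclusions

The near non-expansiveness of MHT follows from a single comparison with a random feasible point. This proves the theorem of Yuan and Li in full and improves its dependence on the restricted condition number from $\kappa$ to $\sqrt\kappa$. It also places the worst-case expansion ratio between $1+(1-\kappa^{-1/2})\epsilon$ and $1+\epsilon$. We have not determined the exact ratio for fixed $\kappa$. For $A=I$, our bound $1+\sqrt{\bar k/k}$ has the right order but not the exact constant of Shen and Li (2018).

## References

Kyriakos Axiotis and Maxim Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In *International Conference on Machine Learning*, 2022. arXiv:2204.08274.

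Amir Beck and Yonina C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3):1480–1509, 2013.

Prateek Jain, Ambuj Tewari, and Purushottam Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*, pages 685–693, 2014.

Divyansh Jhunjhunwala, Ankur Mallick, Advait Gadhikar, Swanand Kadhe, and Gauri Joshi. Leveraging spatial and temporal correlations in sparsified mean estimation. In *Advances in Neural Information Processing Systems*, 2021.

Xingguo Li, Tuo Zhao, Raman Arora, Han Liu, and Jarvis Haupt. Stochastic variance reduced optimization for nonconvex sparse learning. In *International Conference on Machine Learning*, pages 917–925, 2016.

Honghao Lin, Vahab Mirrokni, and David P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

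Haoyang Liu and Rina Foygel Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*, 9(4):899–933, 2020. Numbering as in arXiv:1804.08841.

Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique, 1981.

Shai Shalev-Shwartz, Nathan Srebro, and Tong Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832, 2010.

Jie Shen and Ping Li. A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18(208):1–42, 2018.

Jianqiao Wangni, Jialei Wang, Ji Liu, and Tong Zhang. Gradient sparsification for communication-efficient distributed optimization. In *Advances in Neural Information Processing Systems*, 2018.

Xiao-Tong Yuan and Ping Li. Nearly non-expansive bounds for Mahalanobis hard thresholding. In *Conference on Learning Theory*, PMLR 125:3787–3813, 2020.

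Xiao-Tong Yuan, Ping Li, and Tong Zhang. Gradient hard thresholding pursuit. *Journal of Machine Learning Research*, 18(166):1–43, 2018.

## Appendix A. Proof of Proposition 7

For a vector $v$ and an index set $R$, let $v_R$ agree with $v$ on $R$ and vanish elsewhere. Put

$$\tau=1-\kappa^{-1/2},\qquad N=k/\bar k,\qquad x=\tau\kappa/N,\qquad y=\sqrt\kappa-1 .$$

Partition $\{1,\dots,p\}$ into sets $S$ and $T$ of sizes $k$ and $\bar k$, and define

$$h=\frac{\sqrt x\,\mathbf 1_S+\sqrt y\,\mathbf 1_T}{\sqrt{\bar k}},\qquad w=\frac{\sqrt{1+x}\,\mathbf 1_S-\sqrt{1+y}\,\mathbf 1_T}{\sqrt{\bar k}},\qquad B=I+hh^\top,\qquad A=B^{-1}.$$

The eigenvalues of $B$ are $1$ and $1+Nx+y=\kappa$. Since $p\le2k$, it follows that $\kappa(A,2k)=\kappa$.

**Step 1: every $k$-sparse $\theta$ has $\|w-\theta\|_A\ge1$.** Such a $\theta$ vanishes on some set $R$ of size $\bar k$. Since $w_i^2=h_i^2+1/\bar k$ for all $i$, we have $\|w_R\|^2=1+\|h_R\|^2$. Therefore

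$$\|w_R\|_B^2=\|w_R\|^2+(h_R^\top w_R)^2\le\|w_R\|^2\left(1+\|h_R\|^2\right)=\|w_R\|^4 .$$

Because $B=A^{-1}$, the Cauchy–Schwarz inequality gives

$$\|w_R\|^2=(w-\theta)^\top w_R\le\|w-\theta\|_A\|w_R\|_B\le\|w-\theta\|_A\|w_R\|^2 ,$$

which proves the claim.

**Step 2: the minimizer and the target.** Set

$$u=w-\frac{Bw_T}{1+y},\qquad\bar w=w-\frac{Bw_S}{1+Nx}.$$

For $R\in\{S,T\}$ the vector $h_R$ is a multiple of $w_R$, so $(Bw_R)_R=(1+\|h_R\|^2)w_R$. Here $\|h_T\|^2=y$ and $\|h_S\|^2=Nx$. Hence $u$ vanishes on $T$ and is $k$-sparse, while $\bar w$ vanishes on $S$ and is $\bar k$-sparse. The same identity gives

$$\|u-w\|_A^2=\frac{\|w_T\|^2}{1+y}=1,\qquad\|w-\bar w\|_A^2=\frac{\|w_S\|^2}{1+Nx}=\frac{N(1+x)}{1+Nx}.$$

By Step 1, $u$ is a minimizer in (1).

**Step 3: the ratio.** Let $e=w-\bar w$. Since $w_T^\top w_S=0$,

$$\langle u-w,e\rangle_A=-\frac{(h^\top w_T)(h^\top w_S)}{(1+y)(1+Nx)}=\frac{\sqrt{y(1+y)}\;N\sqrt{x(1+x)}}{(1+y)(1+Nx)}.$$

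By the Cauchy–Schwarz inequality and $u-\bar w=e+(u-w)$,

$$\frac{\|u-\bar w\|_A}{\|e\|_A}\ge\frac{\langle u-\bar w,e\rangle_A}{\|e\|_A^2}=1+\sqrt{\frac{x}{1+x}\cdot\frac{y}{1+y}} .$$

We have $y/(1+y)=\tau$. Also $\tau\kappa=\kappa-\sqrt\kappa\le\kappa-1$, so by (3),

$$\frac{x}{1+x}=\frac{\tau\kappa\bar k}{k+\tau\kappa\bar k}\ge\tau\epsilon^2 .$$

The ratio is therefore at least $1+\tau\epsilon$. ■
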